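# Sharp Convergence Bounds for Quality of Service Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quality of service (QoS) satisfaction game, $N$ wireless users share $C$ channels, and a user is satisfied when its congestion is within its threshold for the chosen channel. Southwell, Chen and Huang proved that better response updating reaches a pure Nash equilibrium within $3N^2+4N$ updates on any interference graph. We show that the exact worst case is $N(N+1)$ for every $C\ge2$, and $N(N+1)/2$ for $C=1$. On a graph with $m$ edges there are at most $2(m+N)$ updates, and every graph attains this bound when $C\ge N+1$. We then obtain subquadratic bounds for the complete interference graph, when each updating user is chosen uniformly among those who can improve. In this setting best responses converge after $O(N\log N\cdot\min\{C,N^{1/3}\})$ expected updates, for every initial profile and tie-breaking rule. The exponent $4/3$ is optimal in this generality: for a suitable game, initial profile and tie-breaking rule, the process makes $\Omega(N^{4/3}/\log^{1/3}N)$ updates with high probability.

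## I. Introduction

Applications such as voice calls and video streaming need a certain data rate and gain little from exceeding it. When devices running them share spectrum without a coordinator, each can follow a simple rule. It stays on its channel while its demand is met, and otherwise it moves or stops transmitting. One move may displace other users, and each move costs time and signalling. It is therefore important to know how many moves occur before the network settles.

Southwell, Chen and Huang [1] modeled this situation by *QoS satisfaction games*. Their main theorem [1, Theorem 7] states that every sequence of better response updates has length at most $3N^2+4N$, on any interference graph. It is also their convergence guarantee for the game without spatial reuse [1, Theorem 1], and for their distributed algorithm [1, Algorithm 2], in which users update in random order.

In this paper we replace that bound by the exact worst case. We also show that, without spatial reuse, a random order improves on the worst case by a polynomial factor.

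### A. Related Work

The proof in [1] bounds the range of a potential function, a classical method for threshold networks [2]. The game with one channel has since been studied under other names. Klimm and Stahlberg [3] prove an $O(N^2)$ bound for binary public goods games with decreasing response patterns. Qiu et al. [4] bound the number of state changes by $3m$ in sequential anti-coordination games with non-constant response rules. Potentials thus already give bounds linear in the size of the graph, and our contribution to the worst case is its exact value. We pair each move with its reversal and sum the resulting inequalities. This pairing was used in [5], under the name of reverse-change pairs, to exclude improvement cycles in games with two resources.

Papp and Wattenhofer [6] construct two-color minority processes that take $\Omega(N^2)$ steps in an adversarial order. For each $\epsilon>0$ they also construct processes without ties that take $\Omega(N^{2-\epsilon})$ steps in every order. Such a process is a one-channel spatial QoS game with thresholds $\lceil\deg(n)/2\rceil$. A polynomial gain from random updating therefore requires a restriction on the graph.

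The game without spatial reuse corresponds to group activity selection with decreasing preferences, where Darmann et al. [7] compute a Nash stable assignment in polynomial time. Ackermann and Röglin [8] prove quadratic bounds for random best responses in certain player-specific congestion games with two resources per player. Ackermann et al. [9] study QoS load balancing under different, concurrent protocols. We know of no earlier subquadratic bound for random updating in QoS satisfaction games with arbitrary thresholds and arbitrarily many channels.

### B. Contributions

- *The exact worst case:* The longest improvement path has length $N(N+1)$ for every $C\ge2$, and $N(N+1)/2$ for $C=1$ (Theorem 1).

- *An optimal bound for every graph:* With $m$ interference edges there are at most $2(m+N)$ updates, and at most $m+N$ if $C=1$. The first bound is attained on every graph when $C\ge N+1$ (Theorem 2).

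- *Subquadratic convergence in random order:* On the complete graph, random best response updating takes $O(N\log N\cdot\min\{C,N^{1/3}\})$ expected updates (Theorem 3). If the number of channels, the initial profile and the tie-breaking rule are arbitrary, the bound $O(N^{4/3}\log N)$ is optimal up to logarithmic factors (Theorem 4).

Section II recalls the model. Sections III and IV treat the worst case without and with spatial reuse. Section V treats random updating, and Section VI concludes. **The proofs appear in the Appendix.**

## II. QoS Satisfaction Game

### A. Game model

We use the threshold form of the model in [1]. A **spatial QoS satisfaction game** consists of:

- users $1,\dots,N$ and channels $1,\dots,C$;
- a threshold $T_n^c\in\{0,\dots,N+1\}$ for each user $n$ and channel $c$;
- a simple undirected **interference graph** $G$ on the users, with $m$ edges.

In a strategy profile $\boldsymbol x$, user $n$ chooses $x_n\in\{0,1,\dots,C\}$. Let $a_n^c$ be the number of neighbors of $n$ on channel $c$, not counting $n$. A user with $x_n=0$ is **dormant** and has utility $0$. A user on channel $c$ is **satisfied**, with utility $1$, if $a_n^c+1\le T_n^c$. Otherwise it is **suffering**, with utility $-1$.

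When $G$ is complete we omit the word "spatial". In that case a user on $c$ is satisfied exactly when $I_c\le T_n^c$, where the **load** $I_c$ is the number of users on $c$.

### B. Key game concepts

**Definition 1 (Better and Best Responses).** A better response update is a change of strategy by one user that strictly raises its utility. It is a best response update if it also maximizes that utility. A profile that admits no better response update is a pure Nash equilibrium.

**Definition 2 (Improvement Path).** An improvement path is a sequence of better response updates from some initial profile. Its length is the number of updates.

In a better response update, user $n$ can
$$
\text{arrive at } c \text{ only if } a_n^c\le T_n^c-1,\qquad
\text{depart from } c \text{ only if } a_n^c\ge T_n^c. \tag{1}
$$

**Definition 3 (Random Updating).** Under random updating, each update is made by a user chosen uniformly among those who can improve. That user selects a better response by a rule which may be randomized and may depend on the past.

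## III. Convergence of the QoS Satisfaction Game

We begin with the complete interference graph and an arbitrary update order.

**Theorem 1.** *Over all QoS satisfaction games with $N$ users and $C$ channels, the maximum length of an improvement path is $N(N+1)/2$ if $C=1$, and $N(N+1)$ if $C\ge2$.*

The upper bounds follow from Theorem 2 below, so the same maxima hold over all spatial games. The matching examples are in Appendix A. Thus a second channel doubles the worst case, and further channels do not increase it.

## IV. Convergence of the Spatial QoS Satisfaction Game

With spatial reuse, the bound depends on the number of interfering pairs.

**Theorem 2.** *Let $G$ be any graph with $N$ vertices and $m$ edges.*

1. *Every improvement path in a spatial QoS satisfaction game on $G$ has length at most $2(m+N)$.*
2. *If $C=1$, every such path has length at most $m+N$.*
3. *For each $C\ge N+1$, some game on $G$ has an improvement path of length exactly $2(m+N)$.*

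The proof is in Appendix B. Its main step shows that users join a channel and later leave it at most $m$ times in total, however many channels there are.

## V. Distributed Algorithm

### A. Convergence under random updating

In each time slot of the distributed algorithm of [1], the users who can improve draw independent uniform backoff times, and the winner makes a random best response update. This is a case of random updating, with one update per slot.

**Theorem 3.** *Consider a QoS satisfaction game with $N\ge2$ users, $C$ channels and a complete interference graph. From any initial profile, the expected number of updates before random updating reaches a pure Nash equilibrium is*

1. *$O(N\log N\cdot\min\{C,N^{1/2}\})$ for every rule that selects better responses;*
2. *$O(N\log N\cdot\min\{C,N^{1/3}\})$ for every rule that selects best responses.*

*The implied constants are absolute.*

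The proof is in Appendix C. On the complete graph, the algorithm of [1] therefore needs $O(N^{4/3}\log N)$ slots in expectation, and $O(N\log N)$ slots for fixed $C$. The random order is essential. The one-channel path in Theorem 1 has length $N(N+1)/2$, although it starts with all users dormant and uses only best responses.

### B. The exponent 4/3 is optimal for general tie-breaking

Under the **tightest fit** rule, an updating user chooses, among the channels that would satisfy it, one on which its threshold is smallest. It becomes dormant if there is no such channel. This rule always selects a best response.

**Theorem 4.** *For every sufficiently large $N$ there are a QoS satisfaction game with $N$ users and at most $N$ channels, and an initial profile, from which random updating with the tightest fit rule makes $\Omega(N^{4/3}/\log^{1/3}N)$ updates with probability $1-o(1)$.*

The proof is in Appendix D. It relies on this particular rule and on a prepared initial profile, so it does not give a lower bound for the random channel choice used in [1].

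## VI. Conclusion

We determined the exact worst-case convergence time of better response updating in QoS satisfaction games. On the complete graph, we also showed that random best response updating has worst-case exponent $4/3$ when tie-breaking is arbitrary.

Two questions remain open. The first is whether uniformly random tie-breaking gives nearly linear convergence on the complete graph for every $C$. The second is whether Theorem 3 extends to geometric interference graphs, on which the simulations of [1] show linear growth.

## Appendix

In all constructions, thresholds that are not specified are zero.

### A. Proof of Theorem 1

The upper bounds are Theorem 2 with $m=N(N-1)/2$.

For the lower bounds, suppose users $1,\dots,k$ are dormant and have thresholds $1,\dots,k$ on an empty channel. In a **sweep**, users $1,\dots,k$ arrive in this order, and then users $k-1,\dots,1$ become dormant. User $i$ raises the load to $i$ when it arrives, and it departs at load $i+1$. A sweep therefore consists of $2k-1$ better response updates, and it leaves only user $k$ on the channel.

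For $C=1$, let $T_i^1=i$ and start with all users dormant. After a sweep we keep user $N$ on the channel, which in effect lowers all other thresholds by one. Users $2,\dots,N-1$ now form the same game with $N-2$ users. Repeating gives
$$(2N-1)+(2N-5)+\cdots=N(N+1)/2$$
updates.

For $C\ge2$, let $T_i^1=i$ and $T_i^2=N-i$, and start with all users on channel 2. First, users $1,\dots,N$ become dormant in this order. These are better responses because user $i$ departs at load $N-i+1$. Next perform a sweep on channel 1 and keep user $N$ there. Each user $i<N$ now has effective thresholds $i-1$ and $N-i$. After renaming $i$ as $N-i$ and exchanging the two channels, this is the same game with $N-1$ dormant users. Repeating the sweeps gives a path of length
$$N+\sum_{k=1}^N(2k-1)=N(N+1). \qquad\Box$$

### B. Proof of Theorem 2

*1) The general bound.* A direct switch between channels takes a user from suffering to satisfied. It can be split into two better responses through the dormant state, which only lengthens the path. So assume that there are no direct switches.

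A **stay** is a maximal interval that a user spends on one channel. It is **complete** if it begins with an arrival and ends with a departure. Let $K$ be the number of complete stays. Each user has at most two updates that do not belong to a complete stay: a departure from its initial channel, and a **final arrival** after which it never moves. The path therefore has length at most $2K+2N$, and it remains to prove $K\le m$.

By (1), a user has at least one more neighbor on its channel at the end of a complete stay than at its beginning. We sum this over all complete stays and regroup by edges. For an edge $e=\{u,v\}$, call a maximal interval in which $u$ and $v$ share a channel a **meeting**. Then $K\le\sum_e w_e$, where
$$
\begin{aligned}
w_e={}&\#\{\text{meetings ended by the departure of a complete stay}\}\\
&-\#\{\text{meetings begun by the arrival of a complete stay}\}.
\end{aligned}
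$$

Call a meeting *positive* if it is counted in the first term but not in the second. A meeting in progress in the initial profile is not positive, because neither of its two stays is complete. Hence every positive meeting begins with a final arrival.

Suppose the first positive meeting begins with the final arrival of $u$. A second one would have to begin with the final arrival of $v$. After that neither user moves, so the second meeting would never end and would not be positive. Thus $w_e\le1$, and $K\le m$.

*2) One channel.* Put $\sigma_n=1$ if $n$ is on the channel and $\sigma_n=-1$ otherwise. To an update by $n$ assign the value
$$\sum_{v:\{n,v\}\in E(G)}\sigma_n\sigma_v=\sigma_n\,(2a_n^1-\deg n),$$
evaluated just before the update. Two successive updates of the same user are an arrival and a departure, in some order. By (1), their values sum to at least 2. A path of length $\ell$ contains at least $\ell-N$ such pairs. Summing over the pairs gives $2(\ell-N)\le\sum_e W_e$, where $W_e$ collects the terms $\sigma_u\sigma_v$ for $e=\{u,v\}$.

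If at most one endpoint of $e$ moves, then $W_e=0$. Otherwise list the updates of $u$ and $v$ in time order, and let $g_1,\dots,g_k$ be the values of $\sigma_u\sigma_v$ just before them. These signs alternate. Each update is counted twice, less one if it is its user's first, and less one if it is its user's last. Let $i$ index the later of the two first updates, and $j$ the earlier of the two last updates. Then
$$W_e=\sum_{s=1}^{k-1}(g_s+g_{s+1})-g_i-g_j=-g_i-g_j\le2.$$
Hence $\ell\le m+N$.

*3) Attainment.* Start with all users on channel $N+1$, where all thresholds are zero, and let them all become dormant. Then perform the following round on channel $i$, for $i=1,\dots,N$.

Let $v_1,\dots,v_d$ be the neighbors of user $i$ with index greater than $i$. They arrive in this order, and we define the threshold of $v_s$ on channel $i$ to be one plus its number of neighbors among $v_1,\dots,v_{s-1}$. Next user $i$ arrives, with threshold $N$, and stays for good. Finally $v_d,\dots,v_1$ become dormant. Each of them sees one more neighbor on departure than on arrival, so it is suffering.

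The round has $2d+1$ updates, and the values of $d$ sum to $m$. The total length is $N+2m+N$. $\Box$

### C. Proof of Theorem 3

Give each user an independent Poisson clock of rate one, and let it update whenever its clock rings and it can improve. The resulting sequence of profiles has the law of random updating. We use the standard fact that the expected number of rings of a clock while a condition determined by the past holds equals the expected time for which it holds.

For a channel $c$ and an integer $\lambda\ge0$, let $V_{c,\lambda}$ be the number of users on $c$ with $T_n^c\le\lambda$. Define
$$
M_{c,\lambda}=V_{c,\lambda}+(\lambda-I_c)^+,\qquad
f_c=\min\bigl(\{I_c\}\cup\{T_n^c:x_n=c\}\bigr).
$$
We call $f_c$ the **floor** of $c$. The channel holds a suffering user exactly when $f_c<I_c$. Note also that $M_{c,\lambda}\le\max\{\lambda,I_c\}$.

**Lemma 1.** *Along any improvement path, $f_c$ never decreases and $M_{c,\lambda}$ never increases.*

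*Proof.* Let $I$ be the load of $c$ before an update, and let $T$ be the mover's threshold on $c$.

An arrival has $T\ge I+1$, so it does not lower the floor. If it raises $V_{c,\lambda}$, then $I<T\le\lambda$, so $(\lambda-I_c)^+$ falls by one. Otherwise neither term of $M_{c,\lambda}$ rises.

A departure has $f_c\le T\le I-1$, so it does not lower the floor either. If $T\le\lambda$, then $V_{c,\lambda}$ falls by one and $(\lambda-I_c)^+$ rises by at most one. If $T>\lambda$, then $I-1>\lambda$ and neither term changes. $\Box$

Call the pair $(c,\lambda)$ **open** while $f_c\le\lambda<I_c$. Let $\tau_{c,\lambda}$ be the total time for which it is open, and let $\tau=\max_{c,\lambda}\tau_{c,\lambda}$. Only $\lambda\in\{0,\dots,N-1\}$ need be considered.

**Lemma 2.** *For every random variable $X$ with $0\le X\le3N^2$,*
$$\mathbb E[\tau X]\le6\ln N\cdot\mathbb E X+9.$$

*Proof.* While $(c,\lambda)$ is open, $M_{c,\lambda}=V_{c,\lambda}\ge1$, and all the users counted by $V_{c,\lambda}$ are suffering. Each of them departs at rate one and thereby lowers $M_{c,\lambda}$ by one. Let $\tau_{c,\lambda}(t)$ be the open time accumulated by time $t$. Together with Lemma 1, this shows that $M_{c,\lambda}(t)e^{\tau_{c,\lambda}(t)}$ is a nonnegative supermartingale.

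Its value is at most $N$ when $c$ is first occupied. Stopping it when the open time first exceeds $a$ gives
$$\Pr(\tau_{c,\lambda}>a)\le Ne^{-a}\Pr(c\text{ is ever occupied}).$$
By Theorem 1, at most $N+N(N+1)\le3N^2$ channels are ever occupied. Summing over $c$ and $\lambda$ yields $\Pr(\tau>a)\le3N^4e^{-a}$. Hence $\mathbb E(\tau-6\ln N)^+\le3N^{-2}$, which implies the claim. $\Box$

Let $P_c=\max_t I_c(t)$ be the peak load of $c$, and let $P=\sum_cP_c$. Since $P$ is at most $N$ plus the number of updates, $P\le3N^2$. The next lemma shows that its expectation is much smaller.

**Lemma 3.** $\mathbb E P\le28N$.

*Proof.* Fix $c$ and an integer $\lambda\ge\max\{1,I_c(0)\}$. By Lemma 1, $M_{c,\lambda}\le\lambda$ at all times. Suppose the load reaches $2\lambda$. Follow the updates from that moment until the load first returns to $\lambda$ or the process ends. During this period $V:=V_{c,\lambda}$ equals $M_{c,\lambda}$, so it does not increase. Let $J$ be the smallest load seen so far in the period.

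We claim that $V/J$ is a supermartingale. The denominator changes only on a departure from $c$ at load $J$. Given such a departure, the mover is uniform among the suffering users of $c$. There are at most $J$ of them, and they include all the users counted by $V$. The new ratio therefore has conditional expectation at most
$$\frac{V-V/J}{J-1}=\frac VJ.$$

Initially $V/J\le1/2$. By optional stopping and Markov's inequality, the probability that the load returns to $\lambda$ with $V\ge3\lambda/4$ is at most $2/3$. In the remaining cases, either the load stays above $\lambda$, or $\lambda-I_c\le M_{c,\lambda}<3\lambda/4$ from the return onward. Hence
$$\Pr(P_c\ge2\lambda)\le3\Pr\bigl(I_c(\infty)>\lambda/4\bigr).$$
Summing over $\lambda$ gives $\mathbb E\lfloor P_c/2\rfloor\le I_c(0)+12\,\mathbb E I_c(\infty)$.

An arrival at an empty channel raises its floor to one. So $P_c\ge1$ implies $I_c(0)+I_c(\infty)\ge1$, and therefore $P_c\le2\lfloor P_c/2\rfloor+I_c(0)+I_c(\infty)$. It follows that
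$$\mathbb E P_c\le3I_c(0)+25\,\mathbb E I_c(\infty).$$
Summing over $c$ proves the lemma. $\Box$

Call user $n$ **live** if $T_n^c>f_c$ for some channel $c$. By Lemma 1, a user that is not live never becomes live and never arrives at a channel again. Define
$$
\begin{aligned}
Z&=N-\sum_cf_c-\#\{\text{dormant users that are not live}\}\\
&=\sum_c(I_c-f_c)+\#\{\text{live dormant users}\}.
\end{aligned}
$$
Then $Z$ is nonnegative and non-increasing, and
$$\sum_c\bigl(f_c(\infty)-f_c(t)\bigr)\le Z(t). \tag{2}$$

**Lemma 4.** *If all updates are best responses, then $\mathbb E Z(t)=O(N\log N/t)$ for every $t>0$.*

*Proof.* Since $Z$ is non-increasing, it suffices to show that $\mathbb E\int_0^\infty Z\,dt=O(N\log N)$. First,
$$\int_0^\infty\sum_c(I_c-f_c)\,dt=\sum_c\sum_{\lambda<P_c}\tau_{c,\lambda}\le\tau P,$$
which has expectation $O(N\log N)$ by Lemmas 2 and 3.

Now fix a user $n$. Call it **blocked** if $I_c\ge T_n^c$ for every $c$. The sets $\{c:T_n^c>f_c\}$ shrink with time, so a single channel $c$ belongs to all the nonempty ones. Whenever $n$ is live and blocked, the pair $(c,T_n^c-1)$ is open. Thus $n$ is live and blocked for a total time of at most $\tau$.

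A best response makes $n$ dormant only when $n$ is blocked. If $n$ later wakes up, it was also live at that moment. So every wake-up of $n$, except possibly the first, is preceded by a separate ring at which $n$ was live and blocked. The expected number of wake-ups is therefore at most $1+\mathbb E\tau$.

A dormant user that is not blocked wakes at rate one, so the expected time that $n$ spends in this condition is also at most $1+\mathbb E\tau$. Altogether $n$ is live and dormant for an expected time of at most $1+2\mathbb E\tau=O(\log N)$. Summing over $n$ completes the proof. $\Box$

We now prove the theorem. Let $S_c(t)$ be the number of suffering users on $c$, and let $D$ be the total number of departures, including direct switches. There are at most $N+D$ wake-ups, and hence at most $N+2D$ updates. Moreover,
$$\mathbb E D=\mathbb E\sum_c\int_0^\infty S_c(t)\,dt.$$

While user $n$ suffers on $c$, the pair $(c,T_n^c)$ is open. Therefore
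$$\int_0^\infty S_c\,dt\le N\tau. \tag{3}$$
Also $S_c\le P_c$, and $(c,f_c)$ is open whenever $S_c>0$. Counting the possible values of the floor gives, for every $t_0\ge 0$,
$$
\int_0^\infty S_c\,dt\le\tau P_c^2,\qquad
\int_{t_0}^\infty S_c\,dt\le\tau P_c\bigl(f_c(\infty)-f_c(t_0)+1\bigr). \tag{4}
$$

Inequality (3) and Lemma 2 give $\mathbb E D=O(CN\log N)$. Since $\min\{N,P_c^2\}\le\sqrt N P_c$, inequalities (3) and (4) also give
$$\mathbb E D\le\sqrt N\,\mathbb E[\tau P]=O(N^{3/2}\log N).$$
This proves Statement 1).

For Statement 2), fix $t_0>0$ and $L>0$. The period before $t_0$ contributes at most $Nt_0$. After $t_0$, apply (3) to the at most $P/L$ channels with $P_c>L$. Apply (4) and (2) to the other channels. This gives
$$\mathbb E D\le Nt_0+\Bigl(\frac NL+1\Bigr)\mathbb E[\tau P]+L\,\mathbb E[\tau Z(t_0)].$$
By Lemmas 2–4, the right side is
$$O\Bigl(Nt_0+\frac{N^2\log N}{L}+N\log N+\frac{LN\log^2N}{t_0}+L\Bigr).$$
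Taking $L=N^{2/3}$ and $t_0=N^{1/3}\ln N$ yields $O(N^{4/3}\log N)$. Together with the bound $O(CN\log N)$, this proves Statement 2). $\Box$

### D. Proof of Theorem 4

Groups of users will travel around a ring of channels, moving once per round. Each round is triggered by a batch of users released from a dispenser channel. Delay lines feed the dispenser slowly enough to keep the rounds apart.

*1) Construction.* Let $R$ be the largest even integer not exceeding $\varepsilon(N/\ln N)^{1/3}$, where $\varepsilon>0$ is a small constant. Put
$$Q=R+2,\qquad B=2Q,\qquad k=\lfloor N/(2Q)\rfloor,\qquad \theta_r=k+2r-1,$$
$$\Delta=8\ln N,\qquad \mu=\lfloor B/(6\Delta)\rfloor,\qquad H=\lceil3RB/\mu\rceil.$$

- **Ring.** There are $Q$ channels indexed by $\mathbb Z_Q$, and a group of $k$ users for each $j\in\mathbb Z_Q$. For $r=1,\dots,R+1$, group $j$ has threshold $\theta_r$ on channel $c_j(r)=j+(-1)^j(r-1)$. These $R+1$ channels are distinct. The group starts on $c_j(1)$. For each $r$, the map $j\mapsto c_j(r)$ is a bijection. Passing from $r$ to $r+1$ exchanges the groups within disjoint pairs of adjacent channels.

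- **Dispenser.** One further channel initially holds $R$ batches of $B$ users, called *anchors*. An anchor of batch $r$ has threshold $RB+2(r-1)B$ on the dispenser and threshold $N$ on one ring channel. Each batch has two anchors for every ring channel.

- **Delay lines.** There are $\mu$ lines of each length $\ell=1,\dots,H$. A line of length $\ell$ has users $u_1,\dots,u_\ell$ and private channels $e_2,\dots,e_\ell$. User $u_1$ starts dormant. For $i\ge2$, user $u_i$ starts on $e_i$ with threshold 1. For $i<\ell$, user $u_i$ has threshold 2 on $e_{i+1}$. User $u_\ell$ has threshold $N$ on the dispenser.

The anchors and lines use $RB+\mu H(H+1)/2=O(R^3\ln N)$ users. This is at most $N/2$ if $\varepsilon$ is small enough. The groups use at most $N/2$ users, and we add dormant users to reach exactly $N$. For large $N$ there are at most $N$ channels.

*2) Arrivals at the dispenser.* We again use Poisson clocks. The users of a line move once each, in order. A line of length $\ell$ therefore delivers one user to the dispenser, at a time with density $t^{\ell-1}e^{-t}/(\ell-1)!$. These times are independent and depend only on the clocks of the lines.

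The densities for $\ell=1,\dots,H$ sum to at most one. So the expected number of deliveries in any interval of length $\Delta$ is at most $\mu\Delta\le B/6$. Given the delivery time of one line, the probability that at least $B$ other deliveries follow within time $\Delta$ is at most
$$(\mu\Delta)^B/B!\le(e/6)^B\le2^{-B}.$$

There are $\mu H\ge3RB$ deliveries. Let $s_r$ and $t_r$ be the times of deliveries number $(3r-2)B$ and $(3r-1)B$, and put $t_0=0$. With probability at least $1-N2^{-B}$,
$$t_r-s_r>\Delta\qquad(r=1,\dots,R). \tag{5}$$
Condition on an outcome of the line clocks that satisfies (5). The other clocks remain independent Poisson clocks.

*3) One round.* Let $\mathcal A_r$ be the following event: at time $t_r$, exactly the batches $1,\dots,r$ have left the dispenser, their anchors are on their ring channels, and every group $j$ is on $c_j(r+1)$. The event $\mathcal A_0$ holds. We show that
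$$\Pr(\mathcal A_r\mid\mathcal A_0,\dots,\mathcal A_{r-1})\ge1-2/N. \tag{6}$$

During $(t_{r-1},t_r]$, the load of the dispenser is at most
$$RB+(3r-1)B-(r-1)B=RB+2rB,$$
so no batch after batch $r$ suffers. During $[s_r,t_r]$, as long as an anchor of batch $r$ remains, the load is at least
$$RB+(3r-2)B-(rB-1)>RB+2(r-1)B.$$
Each remaining anchor of batch $r$ then moves to its ring channel at its next ring. With probability at least $1-Be^{-\Delta/2}\ge1-1/N$, all of them have moved by time $s_r+\Delta/2$.

Now consider a pair $\{c,c'\}$ of ring channels whose groups are to be exchanged, and write $\theta=\theta_r$. At time $t_{r-1}$ both loads equal $\theta-1$. We claim that until $t_r$ the only updates affecting the pair are the arrivals of its four anchors, and group members crossing to the other channel of the pair, each at most once.

Assume this has been true so far for all pairs. The two loads then sum to at most $2\theta+2$. A departure requires a load of at least $\theta+1$. Hence all ring loads are at least $\theta-1$, and a load that has reached $\theta$ stays at least $\theta$. We check the two kinds of group member.

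- *A member that has crossed is satisfied.* If $I_{c'}\ge\theta$, then $I_c\le\theta+2$. If $I_{c'}=\theta-1$, then nobody has entered or left $c'$ in this round, so $I_c\le\theta+1$. By symmetry, both loads are at most $\theta+2=\theta_{r+1}$.

- *A suffering member that has not crossed chooses the other channel of its pair.* Suppose it is on $c$. Then $I_c\ge\theta+1$, so $I_{c'}\le\theta+1$ and $c'$ would satisfy it. Its earlier channels have thresholds at most $\theta-2$ and would not satisfy it. Its channels after $c'$ have larger thresholds. Tightest fit therefore selects $c'$.

Anchors on the ring never suffer, so the claim follows by induction on the updates.

Once the anchors have arrived, let $u$ and $u'$ be the numbers of members on $c$ and $c'$ that have not crossed, where $u\ge u'$. Then
$$I_c=u+(k-u')+2r=\theta+1+u-u'>\theta,$$
so all $u$ of them on $c$ are suffering. Summing over the pairs, the total number $U$ of members that have not crossed decreases at rate at least $U/2$. By (5), this remains true throughout $[s_r+\Delta/2,\,s_r+\Delta]$. At the end of that interval, the conditional expectation of $U$ is at most $Ne^{-\Delta/4}=1/N$. This proves (6).

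*4) The total count.* With probability at least $1-N2^{-B}-2R/N=1-o(1)$, all of $\mathcal A_1,\dots,\mathcal A_R$ hold. Each of the $Qk\ge N/2-Q$ group members then moves $R$ times, which gives $\Omega(N^{4/3}/\log^{1/3}N)$ updates. $\Box$
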